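# Coverage Cliffs for Arbitrary Policy Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many logged requests are needed to select and certify a policy whose tail probability is at most $u=1-p$. Bourigault and Bourigault (2026) determined the order on a rare-action family, where keeping only weighted CDF indicators costs a factor $p/u$. We treat arbitrary lists of $K$ candidates under a known design, with conditional tail probabilities comparable to $u$. One quantity, the Gaussian width of an $L^1$ approximation of the importance weights, governs both full logs and CDF indicators. It determines the certifiable margin within a factor $O(\log\log K)$ at every log size, and within an absolute constant at small margins. An example shows that the $\log\log K$ factor is nearly unavoidable for this quantity. When the safe candidate is unique, we also prove the $p/u$ law with absolute constants, for arbitrary lists and model classes satisfying two simple conditions. The proof converts rules between the two kinds of data by a signed linear map.

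## 1 Introduction

An operator has a log of past requests and $K$ candidate policies. The aim is to deploy one whose cost exceeds a budget $\tau$ with probability at most $u=1-p$. How long must the log be, and how much longer if only the weighted in-budget indicators were stored?

Bourigault and Bourigault (2026, Theorem 1) answer this for one family of $K+1$ models. Each candidate has a private action logged with probability $1/W$, so $W\ge K$, and at most one candidate is safe. With margin $\gamma$, error level $\delta$ and fixed power, the two requirements have orders
$$
\frac{Wu\log(K/\delta)}{\gamma^2}\qquad\text{and}\qquad\frac{Wp\log(K/\delta)}{\gamma^2}.
$$
Their Appendix C extends the first order to well-separated candidates that share actions. They leave open the cost of an arbitrary list, and prove the CDF lower bound only for private actions.

Real lists are often redundant, so neither $W$ nor $\log K$ need describe their difficulty. For Gaussian observations with an unrestricted mean, Gaussian width is known to be the right replacement (Maiti et al., 2026). That lower bound uses a Gaussian prior, which can violate the bounds on tail probabilities when the design is large relative to the log. The obstruction is real: we show that the constant-factor conclusion fails in this regime.

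**Contributions.**

1. **The cost of any list.** Theorem 1 gives necessary and sufficient log sizes for both observations. It allows shared actions, stochastic and duplicate candidates, several safe candidates, and power tending to one. Proposition 1 shows that its $\log\log K$ slack is optimal up to a factor $\log\log\log K$.
2. **A general $p/u$ law.** Theorem 2 compares the two log sizes directly, with no logarithmic loss, when the safe candidate is unique. Proposition 2 shows that uniqueness cannot be dropped.
3. **The rare-action boundary as a special case.** Corollary 1 recovers both orders above and gives the optimal dependence on power.

## 2 Setting

The log consists of $n$ independent records $(X_i,A_i,Y_i)$ from a logger $\pi_0$. Candidate $j$ has importance weight $w_j=\pi_j/\pi_0\in[0,W]$, with mean one. For one record, put
$$
S=(w_j(X,A))_{j=1}^K,\qquad Z=\mathbb 1\{Y>\tau\},\qquad T=(1-Z)S.
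$$
Thus $T$ is the vector of joint CDF indicators. Let $\nu$ be the law of $S$, and let $\rho=\nu(\{0\})$ be the probability of an action that no candidate uses. Inner products and norms refer to $\nu$, and $\|\cdot\|$ is the $L^2$ norm.

A model is a function $g(s)=\mathbb P(Z=1\mid S=s)$. Candidate $j$ has risk $G_j=\langle w_j,g\rangle$ and is *safe* if $G_j\le u$. The logger's own risk is $\bar g=\langle1,g\rangle$.

**Assumption 1 (Known design, comparable tails).** The law $\nu$ is known and has finite support. Models belong to $\mathcal B=\{g:\|g-u\|_\infty\le u/2\}$.

No constant below depends on the size of the support. The rare-action family satisfies the assumption once its uninformative dummy law is set to $g(0)=u$.

We represent a full record by $(S,Z)$. This pair is sufficient when outcomes are binary with a law depending only on $S$, so our lower bounds also hold for raw logs.

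Throughout, $p\in[1/2,1)$, $0<\gamma\le u/2$, $\delta,\beta\in(0,1/4]$, and
$$
\ell=\log\frac1{\min(\delta,\beta)}>1.
$$
A rule, possibly randomized, returns a candidate or the inconclusive symbol $\bot$. A *problem* is a pair $\mathcal P=(\mathcal G,\mathcal G_1)$ with $\mathcal G_1\subset\mathcal G\subset\mathcal B$. A rule has *errors* $(\delta,\beta)$ if:

- under each $g\in\mathcal G$, it returns an unsafe candidate with probability at most $\delta$;
- under each $g\in\mathcal G_1$, it returns a safe candidate with probability at least $1-\beta$.

For $o\in\{\mathrm{full},\mathrm{cdf}\}$, let $n_o(\mathcal P)$ be the least number of copies of $(S,Z)$, respectively $T$, for which such a rule exists. Write $n_o(\gamma)$ when $\mathcal G=\mathcal B$ and $\mathcal G_1=\{g\in\mathcal B:\min_jG_j\le u-\gamma\}$. The letters $c,C$ and the symbol $\asymp$ refer to positive absolute constants.

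## 3 Certification cost and information loss

Let $H$ be the space of mean-zero functions in $L^2(\nu)$, let $\xi$ be a standard Gaussian vector in $H$, and put $\bar w_j=w_j-1$. Define the *complexity of the list at resolution* $\eta\ge0$ by
$$
\mathcal C(\eta)=\min_{\substack{v_1,\dots,v_K\in H\\ \max_j\|\bar w_j-v_j\|_1\le\eta}}
\Big(\mathbb E\max_j\langle v_j,\xi\rangle+\sqrt\ell\,\max_j\|v_j\|\Big)^2.
$$
The first term measures search and the second measures confidence. The function $\mathcal C$ is nonincreasing and is unchanged by duplicating candidates. It satisfies
$$
\mathcal C(\eta)\le\mathcal C(0)\le3W(\log K+\ell).\tag{1}
$$

**Theorem 1 (Certification cost of an arbitrary list).** Put $(a,b)=(u,u)$ for full logs and $(a,b)=(p,u+\rho)$ for CDF indicators.

*(a) Sufficiency.*
$$
n_o(\gamma)\le C\,\mathcal N(\gamma),\qquad\text{where}\quad
\mathcal N(\gamma)=\frac{a\,\mathcal C(\gamma/(2u))+b\ell}{\gamma^2}.
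$$

*(b) Necessity.* For $\eta>0$, let
$$
\Lambda=\log\Big(e+\frac{\log K}{\max\{\ell,\ \mathcal C(\eta)/W\}}\Big).
$$
If $\eta\ge C\Lambda\gamma/u$, then
$$
n_o(\gamma)\ge c\,\frac{a\,\mathcal C(\eta)/\Lambda^2+b\ell}{\gamma^2}.
$$

*(c) Small margins.* For each list, design, $p$, $\delta$ and $\beta$, there is $\gamma_0>0$ such that
$$
n_o(\gamma)\asymp\frac{a\,\mathcal C(0)+b\ell}{\gamma^2}\qquad\text{for }\gamma\le\gamma_0.
$$

With $\Lambda_0=\log(e+\ell^{-1}\log K)$, parts (a) and (b) give
$$
c\,\mathcal N(C\Lambda_0\gamma)\le n_o(\gamma)\le C\,\mathcal N(\gamma).
$$
The two sides therefore differ by a factor $O(\log\log K)$ in the margin.

Since $\|\bar w_j\|^2\ge\rho$, part (c) also gives the small-margin penalty for every list:
$$
\frac{n_{\rm cdf}(\gamma)}{n_{\rm full}(\gamma)}\asymp1+\frac pu\min\Big\{1,\frac{\mathcal C(0)}{\ell}\Big\}.
$$
This interpolates between no penalty on-policy and the full factor $p/u$.

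**Two worked examples.** First take two uniformly logged actions and nested sets of contexts. Router $j$ uses action 1 on the $j$th set and action 2 elsewhere. Successive differences of the weights have disjoint supports, so $\langle\bar w_j,\xi\rangle$ has independent increments of total variance at most 4. Hence $\mathcal C(0)\le C\ell$, and no $\log K$ cost arises.

Next suppose that $K\ge2$, the weights lie in $\{0,W\}$, and $\|w_j-w_k\|_1\ge1$ for $j\ne k$. This includes the rare-action list and the 125 affine routers of Bourigault and Bourigault. The set $E=\{w_j>w_k\}$ has mass between $1/(2W)$ and $1/W$. At resolution $1/8$ we have $\langle v_j-v_k,\mathbb 1_E\rangle\ge1/4$, and so $\|v_j-v_k\|\ge\sqrt W/4$. Sudakov's inequality and (1) give $\mathcal C(1/8)\asymp W(\log K+\ell)$. Thus $\Lambda\le C$, and (a) and (b) match up to constants for all $\gamma\le cu$.

In general the factor $\Lambda$ cannot be removed.

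**Proposition 1 (The iterated logarithm is needed).** Take $p=1/2$ and $\delta=\beta=1/4$. For every large integer $L$, there is a list with $\log\log K\asymp L\log L$ and
$$
n_{\rm full}(2/L)\le\frac{4\pi}{L}\,\mathcal C(1/2).
$$
Consequently, Theorem 1(b) becomes false if $\Lambda$ is replaced by any $o(\log\log K/\log\log\log K)$.

Appendix A proves the theorem, and Appendix C.1 proves the proposition.

## 4 Transferring a certificate between summaries

Call a problem *single-answer* if every model in $\mathcal G_1$ has exactly one safe candidate. This is the power requirement used by Bourigault and Bourigault. For such problems the penalty can be found without computing either log size.

Write $n^1_o(\gamma)$ for the version of $n_o(\gamma)$ that requires power only when the safe candidate is unique.

**Theorem 2 (The CDF penalty for arbitrary lists and model classes).** Let $\mathcal P$ be a single-answer problem.

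*(a) Upper comparison.* If $\rho=0$, or if $g(0)$ is constant over $\mathcal G$, then
$$
n_{\rm cdf}(\mathcal P)\le150\,\frac pu\,n_{\rm full}(\mathcal P).
$$

*(b) Lower comparison.* If $\bar g$ is constant over $\mathcal G$, then
$$
n_{\rm cdf}(\mathcal P)\ge\frac1{250}\,\frac pu\,n_{\rm full}(\mathcal P).
$$
Without this condition, the bound holds with $\rho/250$ in place of $1/250$.

*(c) The whole class $\mathcal B$.* For every list and every $\gamma\le u/4$,
$$
c\,\frac pu\Big(n^1_{\rm full}(2\gamma)-\frac{Cu\ell}{\gamma^2}\Big)\le n^1_{\rm cdf}(\gamma)\le150\,\frac pu\,n^1_{\rm full}(\gamma).
$$

The condition in (a) says that outcomes of unused actions carry no information. The condition in (b) says that the logger's own risk is known. Some qualification is needed in (b), because the two observations coincide when the only candidate is the logger. The subtracted term in (c) is the cost of estimating that one risk, and involves neither $W$ nor $K$.

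**How the transfer works.** A rule is described by its output probabilities, which are functions of the data. We replace each by a function of the other kind of data with the same mean and no larger variance. The replacements may be negative or exceed one. Uniqueness forces the correct one to be near 1 and the others near 0, so rounding recovers the decision.

**Corollary 1 (Rare actions, with the cost of power).** On the rare-action family, for all $W\ge K\ge2$,
$$
n_{\rm full}\asymp\frac{Wu}{\gamma^2}\log\frac K{\min(\delta,\beta)},\qquad
n_{\rm cdf}\asymp\frac{Wp}{\gamma^2}\log\frac K{\min(\delta,\beta)}.
$$

**Proposition 2 (Several safe candidates can remove the penalty).** Take $\delta=\beta=1/4$. For every $p$, there is a problem with $\rho=0$, constant $\bar g$, and $0<n_{\rm cdf}\le256\,n_{\rm full}$.

The proofs are in Appendices B and C.2.

## 5 Related work

**Off-policy certification.** The problem, the CDF reduction and the factor $p/u$ are due to Bourigault and Bourigault (2026), who build on the complementary-CDF estimator of Huang et al. (2022). Ma et al. (2021) obtain minimax rates at all sample sizes for evaluating one policy, by trading $L^1$ bias against variance. Our complexity makes this trade jointly over a list. Wang (2026) studies the different problem of sequentially certifying that a policy improves on the logger.

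**Gaussian width and selection.** Maiti et al. (2026), Chandak et al. (2026) and Yang and Yuan (2026, Proposition 2.1) show that Gaussian width governs fixed-design selection with Gaussian noise and an unrestricted mean. Theorem 1(c) adapts the Gaussian-prior argument to our limit experiments. Theorem 1(b) handles bounded models at finite margins by a different argument. Our upper bound follows Bartl and Mendelson (2025) in applying a robust mean estimator to each link of a generic chain.

**Converse arguments and comparison of experiments.** Splitting a set into a Gaussian part and an $\ell_1$ part is familiar from the Bernoulli theorem (Bednorz and Latała, 2014). Describing a supremum through couplings goes back to Fernique; Liu and Zadik (2026) give a recent information-theoretic treatment. Our covering step is a version of the fractional-covering argument of Chen et al. (2024). We combine these ideas with a resampling step that repeatedly halves mutual information.

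The transfer lemma is related to the $\chi^2$ description of less noisy channels (Makur and Polyanskiy, 2018) and to tensorized comparison with erasure channels (Polyanskiy and Wu, 2017). What we add are the explicit maps and a rounding that preserves both certification errors.

## 6 Discussion and limitations

**Practical consequences.** For single-answer problems covered by Theorem 2(b), no structure in the list lets a rule avoid the cost of discarding failure labels. Redundancy can still lower both costs, by an amount that $\mathcal C$ measures.

**Necessity and assumptions.** The bounds are specific to the list and logger, but worst-case over models. They assume a known finite design and tail probabilities in $[u/2,3u/2]$. Strongly heterogeneous tails are not covered. Unlike empirical-Bernstein certificates, our rules use $\nu$ and are guaranteed valid only on the stated class. We have not optimized constants or computation, and we report no experiments.

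**What remains open.** We do not determine $n_o(\gamma)$ up to constants for all lists at all margins. By Proposition 1, doing so requires a quantity other than $\mathcal C$.

## 7 Conclusion

For an arbitrary list, an approximated Gaussian width replaces $W\log(K/\delta)$ in the certification cost, up to a nearly optimal iterated logarithm in the margin. The factor $p/u$ extends to arbitrary single-answer problems under the conditions of Theorem 2.

# Supplement

- **Appendix A: certification cost.** Proves Theorem 1. The main step is Lemma 2.
- **Appendix B: transfer.** Proves Theorem 2 and Corollary 1.
- **Appendix C: scope.** Proves Propositions 1 and 2.

**Notation conventions.** Logarithms are natural, and $\nu f=\langle f,1\rangle$. Every $g\in\mathcal B$ satisfies $1-g\ge p/2\ge1/4$ and $g(1-g)\ge u/8$. Since $\mathrm{KL}\le\chi^2$, the laws of one full record satisfy
$$
\mathrm{KL}(P_g\|P_{g'})\le8\|g-g'\|^2/u.\tag{2}
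$$
If $P(E)\ge3/4$, data processing gives
$$
\mathrm{KL}(P\|Q)\ge\tfrac34\log\frac1{Q(E)}-\log2.\tag{3}
$$
When $Q(E)\le1/4$, the right side is at least $\frac14\log(1/Q(E))$. Applying this to $E$ and to its complement yields
$$
P(E)\ge1-\beta,\quad Q(E)\le\delta\quad\Longrightarrow\quad\max\{\mathrm{KL}(P\|Q),\mathrm{KL}(Q\|P)\}\ge\ell/4.\tag{4}
$$

## A Proof of the certification bounds

### A.1 The concentration tool

Put $d=(g-u)\mathbb 1\{S\ne0\}$. Then $G_j-u=\langle w_j,d\rangle$ and $\|d\|_\infty\le u/2$.

**Lemma 1.** For each function $f$ and each $x>0$, either observation admits an estimator of $\langle f,d\rangle$ with error at most $3\|f\|\sqrt{ax/n}$, except with probability $2e^{-x}$.

*Proof.* We may assume $f(0)=0$ and $f\ne0$. Let $\tilde f$ be $f$ clipped to $[-M,M]$, where $M=\|f\|\sqrt{na/x}$. Average $\tilde f(S)Z-u\,\nu\tilde f$ for full logs, or $p\,\nu\tilde f-\tilde f(T)$ for CDF data.

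Each summand has mean $\langle\tilde f,d\rangle$ and variance at most $2a\|f\|^2$, and lies within $2M$ of its mean. Bernstein's inequality bounds the deviation of the average by $2\|f\|\sqrt{ax/n}+2Mx/(3n)$, except with probability $2e^{-x}$. Since $|f-\tilde f|\le f^2/(4M)$, the bias is at most $u\|f\|^2/(8M)$. As $u\le a$, the total is at most $(2+\frac23+\frac18)\|f\|\sqrt{ax/n}$. ∎

### A.2 Sufficiency: proof of Theorem 1(a)

Let $V=\{v_j\}$ attain $\mathcal C=\mathcal C(\gamma/(2u))$. Then
$$
|G_j-u-\langle1,d\rangle-\langle v_j,d\rangle|\le\gamma/4.
$$
We estimate each inner product within $\gamma/8$.

**The common term.** Up to a known constant, $\langle1,d\rangle$ is the mean of $Z\mathbb 1\{S\ne0\}$, and also of $\mathbb 1\{T=0\}$. Use the first indicator for full logs and the second for CDF data. Its variance is at most $2b$, and $\gamma\le b$. By Bernstein's inequality, $Cb\ell/\gamma^2$ records give the required accuracy except with probability $e^{-\ell}/2$.

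**The candidate terms.** The majorizing measure theorem (Talagrand, 2014, Theorem 2.4.1) provides sets $V_k\subset V$ with $|V_k|\le2^{2^k}$ and
$$
\max_{v\in V}\sum_{k\ge0}2^{k/2}\operatorname{dist}(v,V_k)\le C\,\mathbb E\max_{v\in V}\langle v,\xi\rangle.
$$
We may take $V_k=V$ for large $k$. Let $\Pi_k$ be a nearest-point map onto $V_k$, and choose $k_0$ with $\ell\le2^{k_0}<2\ell$. Write $v_j=\sum_{k\ge k_0}f_{jk}$, where $f_{jk_0}=\Pi_{k_0}v_j$ and $f_{jk}=\Pi_kv_j-\Pi_{k-1}v_j$ for $k>k_0$. Then
$$
\sum_{k\ge k_0}2^{k/2}\|f_{jk}\|\le C\sqrt{\mathcal C}.
$$

At most $2^{2^{k+1}}$ distinct functions occur at level $k$. Apply Lemma 1 to each with $x=2^{k+3}$. The total failure probability is at most $\sum_{k\ge k_0}2e^{-6\cdot2^k}\le e^{-\ell}/2$. Outside this event, summing along each chain estimates every $\langle v_j,d\rangle$ within $C\sqrt{a\mathcal C/n}$.

Thus $n\ge C\mathcal N(\gamma)$ gives estimates of all $G_j$ within $\gamma/2$, with probability at least $1-e^{-\ell}$. Return any candidate whose estimate is at most $u-\gamma/2$, or $\bot$ if there is none. This rule has errors $(\delta,\beta)$. ∎

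### A.3 Necessity: proof of Theorem 1(b)

**The common term.** Compare the constant models $g\equiv u-\gamma$ and $g\equiv u+\gamma$. For full logs, (2) bounds both one-record divergences by $32\gamma^2/u$.

For CDF data, the two models agree conditionally on $T\ne0$. That event has probability $(1-\rho)(1-g)$, and its complement has probability at least $\max(\rho,u/2)\ge b/3$. Both divergences are therefore at most $48\gamma^2/b$.

Applying (4) to the event that the rule returns a candidate gives
$$
n_o(\gamma)\ge\frac{b\ell}{192\gamma^2}.\tag{5}
$$

The remaining term comes from the following lemma. Write $\epsilon=\gamma/u$.

**Lemma 2 (A successful rule forces a small approximation).** Suppose that $\epsilon\le1/4$ and $m\ge8n_o(\gamma)u^2/a$. Put $\ell_*=\max\{\ell,m\epsilon^2/W\}$. Let $r\ge0$ be an integer with $2^{-r}\log(K+1)\le\ell_*$, and let $R=32r+144$. Then
$$
\mathcal C(R\epsilon)\le R^2\epsilon^2m.
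$$

*Proof.* Fix a rule with errors $(\delta,\beta)$ using $n_o(\gamma)$ records. Add an index $0$ with $\bar w_0=0$, and define
$$
\Theta=\{\theta\in H:\|\theta\|_\infty\le1/4\},\qquad
\Phi(\theta)=\max_{0\le j\le K}\langle\bar w_j,\theta\rangle.
$$
On $\Theta$ we have $0\le\Phi\le1/4$. For $t\in[0,1/4]$ and $\theta\in\Theta$, the model $g_{t,\theta}=u(1+t-\theta)$ lies in $\mathcal B$ and has risks
$$
G_j=u(1+t-\langle\bar w_j,\theta\rangle).
$$

The divergence between the entire logs under $g_{t,\theta}$ and $g_{t,0}$ is at most $m\|\theta\|^2$ in either direction. For full logs this follows from (2). For CDF data, consider the *enriched* record that shows $S$ if $Z=0$ and a failure symbol otherwise. It determines $T$. The failure symbol has the same probability under both models, since $\nu\theta=0$. The one-record $\chi^2$ divergence is therefore at most $2u^2\|\theta\|^2/p$.

**Step 1: testing.** Suppose $\Phi(\theta)\ge2\epsilon$, and put $\theta'=2\epsilon\theta/\Phi(\theta)$. Some candidate has margin $\gamma$ under $g_{\epsilon,\theta'}$, while none is safe under $g_{\epsilon,0}$. By (4), $m\|\theta'\|^2\ge\ell/4$, that is, $\Phi(\theta)\le4\epsilon\sqrt{m/\ell}\,\|\theta\|$.

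Cauchy–Schwarz also gives $\Phi(\theta)\le\sqrt W\|\theta\|$. Hence, for all $\theta\in\Theta$,
$$
\Phi(\theta)\le2\epsilon+4\epsilon\sqrt{m/\ell_*}\,\|\theta\|.\tag{6}
$$

**Step 2: covering.** Let $\mathcal A(\theta)=\{0\le j\le K:\langle\bar w_j,\theta\rangle\ge\Phi(\theta)-2\epsilon\}$. For $k\ge1$ with $(k-1)\epsilon\le1/4$, let $\mu_k$ be the output law under $g_{(k-1)\epsilon,0}$, reading $\bot$ as $0$. For all other $k\ge0$, let $\mu_k$ be the point mass at $0$. Set $\mu=\sum_{k\ge0}2^{-k-1}\mu_k$. We claim that
$$
\log\frac1{\mu(\mathcal A(\theta))}\le2m\|\theta\|^2+2+\frac{\Phi(\theta)}\epsilon\qquad(\theta\in\Theta).\tag{7}
$$

Take $k=\lfloor\Phi(\theta)/\epsilon\rfloor$. If $k=0$, then $0\in\mathcal A(\theta)$ and (7) holds. Otherwise, under $g_{(k-1)\epsilon,\theta}$ some candidate has margin $\gamma$, and every safe candidate belongs to $\mathcal A(\theta)$. By (3),
$$
\log\frac1{\mu_k(\mathcal A(\theta))}\le\tfrac43\big(m\|\theta\|^2+\log2\big).
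$$
Adding $(k+1)\log2$ proves (7).

**Step 3: halving information.** Put $\sigma=1/(4\sqrt m)$. Let $J\in\{0,\dots,K\}$ be jointly distributed with $\xi$, and let $\vartheta\in\Theta$ be a function of $J$. Call $(J,\vartheta)$ *admissible* if
$$
\big\|\vartheta-\sigma\mathbb E[\xi\mid J]\big\|\le\sigma\sqrt\ell\quad\text{almost surely}.
$$
Its *value* is $\mathbb E\langle\bar w_J,\vartheta\rangle$. Let $\Gamma\in[0,1/4]$ be the supremum of the values, and put $x=\Gamma/\epsilon$. We show that $x\le4r+17$.

By the Donsker–Varadhan inequality, a law with mean $y$ has divergence at least $\|y\|^2/2$ from the standard Gaussian. With $I=I(J;\xi)$ denoting mutual information, an admissible pair therefore satisfies
$$
\mathbb E\|\vartheta\|^2\le2\sigma^2(2I+\ell)=\frac{2I+\ell}{8m}.\tag{8}
$$

Given $J$, draw $J'$ from $\mu$ conditioned on $\mathcal A(\vartheta)$, conditionally independently of $\xi$. Put $\vartheta'=\mathbb E[\vartheta\mid J']$. The pair $(J',\vartheta')$ is admissible by Jensen's inequality, because $\Theta$ is convex and $\mathbb E[\xi\mid J']=\mathbb E[\mathbb E[\xi\mid J]\mid J']$. Its value is
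$$
\mathbb E\langle\bar w_{J'},\vartheta\rangle\ge\mathbb E\Phi(\vartheta)-2\epsilon.
$$
So the value falls by at most $2\epsilon$. The same inequality shows that $\mathbb E\Phi(\vartheta)\le\Gamma+2\epsilon$.

Use data processing, take $\mu$ as a reference law for $J'$, and apply (7) and (8):
$$
I(J';\xi)\le I(J';J)\le\mathbb E\log\frac1{\mu(\mathcal A(\vartheta))}\le\frac I2+\frac\ell4+x+4.
$$

Start from any admissible pair, for which $I\le\log(K+1)$, and repeat this operation $r$ times. The final pair has $I\le\ell_*+\ell/2+2x+8$, and hence $2I+\ell\le(20+4x)\ell_*$. By (6) and (8), its value is at most $2\epsilon+\epsilon\sqrt{40+8x}$. Taking the supremum over starting pairs and using $\sqrt y\le y/16+4$,
$$
x\le2r+2+\sqrt{40+8x}\le2r+8.5+x/2.
$$
Thus $x\le4r+17$.

**Step 4: duality.** For $f\in H$, put $\|f\|_\Theta=\max_{\theta\in\Theta}\langle f,\theta\rangle$. The choice $\theta=(\operatorname{sgn}f-\nu\operatorname{sgn}f)/8$ shows that $\|f\|_1\le8\|f\|_\Theta$. For $v\in H^{K+1}$, define
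$$
F(v)=\mathbb E\max_{0\le j\le K}\Big\{\sigma\langle v_j,\xi\rangle+\sigma\sqrt\ell\,\|v_j\|+\|\bar w_j-v_j\|_\Theta\Big\}.
$$
We claim that $\inf F=\Gamma$.

As $J$ ranges over all couplings with $\xi$, the vectors
$$
(q_j,y_j)_j=\big(\mathbb P(J=j),\ \mathbb E[\xi\mathbb 1\{J=j\}]\big)_j
$$
form a convex set $\mathcal K$. It is compact, being a continuous linear image of the weakly compact set of kernels $\mathbb P(J=\cdot\mid\xi)$ in $L^2$. Moreover,
$$
F(v)=\max_{\mathcal K}\sum_j\Big\{\sigma\langle v_j,y_j\rangle+q_j\sigma\sqrt\ell\,\|v_j\|+q_j\|\bar w_j-v_j\|_\Theta\Big\}.
$$
The sum is continuous, convex in $v$ and linear on $\mathcal K$. Sion's minimax theorem therefore exchanges $\inf_v$ and $\max_{\mathcal K}$.

Terms with $q_j=0$ vanish. For $q_j>0$, a second exchange, with the maximum defining $\|\cdot\|_\Theta$, shows that the infimum over $v_j$ equals
$$
q_j\sup\big\{\langle\bar w_j,\theta\rangle:\theta\in\Theta,\ \|\theta-\sigma y_j/q_j\|\le\sigma\sqrt\ell\big\},
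$$
where $\sup\emptyset=-\infty$. These constraints are exactly admissibility, which proves the claim.

Choose $v$ with $F(v)\le(4r+18)\epsilon=R\epsilon/8$. Each of the quantities
$$
\sigma\,\mathbb E\max_{j\ge1}\langle v_j,\xi\rangle,\qquad\sigma\sqrt\ell\,\|v_j\|,\qquad\|\bar w_j-v_j\|_\Theta
$$
is at most $F(v)$. Hence $\|\bar w_j-v_j\|_1\le R\epsilon$ and $\mathcal C(R\epsilon)\le(2F(v)/\sigma)^2\le R^2\epsilon^2m$. ∎

**Completing the proof.** Take $C_1=1100$ and suppose $\eta\ge C_1\Lambda\epsilon$. By (5), we may assume $\mathcal C(\eta)>0$. This forces $\eta<2$, so $\epsilon\le1/4$.

Put $m=\mathcal C(\eta)/(C_1\Lambda\epsilon)^2$, and suppose that $m\ge8n_o(\gamma)u^2/a$. We have $\log(K+1)/\ell_*\le e^\Lambda(C_1\Lambda)^2$, so Lemma 2 applies with
$$
r=\big\lceil\log_2(e^\Lambda C_1^2\Lambda^2)\big\rceil\le(6+3\log C_1)\Lambda.
$$
Then $R\le(336+96\log C_1)\Lambda<C_1\Lambda$, and
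$$
\mathcal C(\eta)\le\mathcal C(R\epsilon)\le R^2\epsilon^2m<\mathcal C(\eta),
$$
a contradiction. Hence $n_o(\gamma)>a\,\mathcal C(\eta)/(8C_1^2\Lambda^2\gamma^2)$. Together with (5), this proves (b). ∎

### A.4 Small margins: proof of Theorem 1(c)

Put $\chi=\max_j\|\bar w_j\|$ and $\mathfrak w=\mathbb E\max_{j\ge1}\langle\bar w_j,\xi\rangle$. We may assume $\chi>0$. Consider any sequence $\gamma\to0$ along which $\gamma^2n_o(\gamma)\to\alpha<\infty$. By (5), $\alpha>0$. In view of part (a) and (5), it suffices to prove $a\,\mathcal C(0)\le C\alpha$.

**Confidence.** Apply (6) with $m=8n_o(\gamma)u^2/a$ to a fixed small multiple of a longest $\bar w_j$. Letting $\gamma\to0$ gives $\chi^2\ell\le128\alpha/a$.

**Search.** Consider the local models $g=u+\gamma(t-\theta)$, with $t\in\mathbb R$ and $\theta\in H$. At $g\equiv u$, the Fisher information in direction $t-\theta$ is
$$
\frac{t^2+\|\theta\|^2}{up}\ \text{ for full records},\qquad
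\frac{t^2}{up}+\frac{\|\theta\|^2}p\ \text{ for enriched records}.
$$
Both are smooth multinomial models. By tightness and Le Cam's third lemma, the output laws converge under every $(t,\theta)$ along a subsequence. The limits are the output laws of a randomized rule in the Gaussian shift experiment with this Fisher information (van der Vaart, 1998, Theorem 7.10).

For each fixed $t$, we thus obtain a randomized rule observing $\theta+\sigma\xi$, where now $\sigma^2\ge a/(2\alpha)$. Whenever $\max_{j\ge1}\langle\bar w_j,\theta\rangle\ge t+1$, it returns a candidate $j$ with $\langle\bar w_j,\theta\rangle\ge t$ with probability at least $3/4$.

Take $t=\sigma(\mathfrak w-3\chi)-1$, and draw $\theta$ as an independent copy of $\sigma\xi$. By the Gaussian Poincaré inequality, $\max_{j\ge1}\langle\bar w_j,\xi\rangle$ has variance at most $\chi^2$. Chebyshev's inequality then shows that the rule returns such a $j$ with probability at least $\frac89\cdot\frac34=\frac23$.

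On the other hand, $\theta=\frac12(\theta+\sigma\xi)+\frac12(\theta-\sigma\xi)$. The two terms are independent copies of $\sigma\xi/\sqrt2$, and the rule sees only the first. Two more applications of Chebyshev's inequality show that it returns $j$ with $\langle\bar w_j,\theta\rangle>\sigma(\mathfrak w+6\chi)/\sqrt2$ with probability at most $2/9$.

Therefore $t\le\sigma(\mathfrak w+6\chi)/\sqrt2$, which gives $\mathfrak w\le4/\sigma+25\chi$. It follows that $\mathcal C(0)=(\mathfrak w+\chi\sqrt\ell)^2\le C\alpha/a$. ∎

## B Proof of the transfer bounds

### B.1 The transfer tool

**Lemma 3.** Let $U$ and $U'$ be finite-valued observations whose laws are indexed by the models of a single-answer problem. Let $\mathcal L$ be a linear map from functions of $U$ to functions of $U'$, not depending on the model. Suppose that $\mathcal L1=1$ and, under every model,
$$
\mathbb E\,\mathcal Lf=\mathbb Ef,\qquad\operatorname{Var}\mathcal Lf\le\operatorname{Var}f\qquad\text{for all }f.
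$$
If $n$ copies of $U$ admit errors $(\delta,\beta)$, then $30n$ copies of $U'$ admit errors $(\delta/4,\beta/2)$.

*Proof.* Run the given rule on 30 independent blocks. Return a candidate only if more than 15 runs name it. For $q\le1/4$,
$$
\mathbb P(\mathrm{Bin}(30,q)\ge15)\le(4q(1-q))^{15}\le q^3\le q/16.
$$
By uniqueness, the new rule has errors $(\delta/16,\beta/16)$. Let $q_j$ be its probability of returning $j$ given the data, and put $\tilde q_j=\mathcal L^{\otimes30n}q_j$.

The map $\mathcal L$ does not increase second moments. Applying it one coordinate at a time shows that its tensor power does not either. Since $q_j\in[0,1]$,
$$
\mathbb E\tilde q_j^2\le\mathbb Eq_j,\qquad\mathbb E(1-\tilde q_j)^2\le\mathbb E(1-q_j).
$$

Return the first $j$ with $\tilde q_j\ge1/2$, or $\bot$ if there is none. By Markov's inequality, an unsafe output has probability at most $4\sum_{j\text{ unsafe}}\mathbb Eq_j\le\delta/4$. Under a model in $\mathcal G_1$ with safe candidate $i$, the failure probability is at most
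$$
4\,\mathbb E(1-q_i)+4\sum_{j\ne i}\mathbb Eq_j\le\beta/2.\qquad∎
$$

### B.2 From full logs to CDF data: proof of Theorem 2(a)

Let $U=(S,Z)$, and let $U'=(T_1,\dots,T_k)$ with $k=\lceil2/u\rceil$. Given $f$, put $\Delta(s)=f(s,1)-f(s,0)$ for $s\ne0$, and $\Delta(0)=0$. Then
$$
\mathbb Ef=c_f-\nu[(1-g)\Delta],\qquad
c_f=\sum_{s\ne0}\nu(s)f(s,1)+\mathbb E[f\mathbb 1\{S=0\}].
$$
By hypothesis, $c_f$ does not depend on the model. Define
$$
\mathcal Lf=c_f-\frac1k\sum_{i=1}^k\Delta(T_i).
$$
This map fixes constants and preserves means. Also,
$$
\operatorname{Var}\mathcal Lf\le\frac1k\nu[(1-g)\Delta^2]\le\nu[g(1-g)\Delta^2]\le\operatorname{Var}f.
$$
Lemma 3 and the bound $30k\le150p/u$ finish the proof. ∎

### B.3 From CDF data to full logs: proof of Theorem 2(b)

Put $\kappa=3u/p$ if $\bar g$ is constant. Otherwise assume $\rho>0$ and put $\kappa=3u/(p\rho)$. We prove $n_{\rm full}\le82\kappa\,n_{\rm cdf}$. Since $n_{\rm full}\le n_{\rm cdf}$, we may assume $\kappa\le1$.

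Let $U=T$. Let $U'$ be a full record when an independent Bernoulli$(\kappa)$ variable $B$ equals 1, and a blank otherwise.

**Known logger risk.** We define a slightly more general map for later use. Fix a number $g_*$ and $\lambda\in(0,1]$. Let $U'$ follow $g$, and let $U$ follow $g'=g_*+\lambda(g-\bar g)$, assumed to lie in $\mathcal B$. Define
$$
\mathcal Lf=(1-g_*)\nu f+g_*f(0)-\frac{\lambda BZ}{\kappa}\big(f(S)-\nu f\big).\tag{9}
$$
This map fixes constants. Its mean is $\nu[(1-g')f]+g_*f(0)=\mathbb E_{g'}f(T)$, and
$$
\operatorname{Var}\mathcal Lf\le\frac{3u}{2\kappa}\|f-\nu f\|^2=\frac p2\|f-\nu f\|^2\le\operatorname{Var}_{g'}f(T).
$$
The last step uses $1-g'\ge p/2$. When $\bar g$ is constant, take $g_*=\bar g$ and $\lambda=1$, so that $g'=g$.

**Unknown logger risk.** Define instead
$$
\mathcal Lf=\nu f-\frac{BZ}\kappa\big(f(S)-f(0)\big).
$$
This map fixes constants, has mean $\mathbb Ef(T)$, and has variance at most $\frac12p\rho\|f-f(0)\|^2$. The variable $f(T)-f(0)$ vanishes with probability at least $\rho$. By Cauchy–Schwarz,
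$$
\operatorname{Var}f(T)\ge\rho\,\mathbb E\big(f(T)-f(0)\big)^2\ge\tfrac12p\rho\|f-f(0)\|^2.
$$

**Counting records.** In either case, Lemma 3 gives a rule using $\mathrm{Bin}(30n_{\rm cdf},\kappa)$ full records. By Bernstein's inequality, this exceeds $60\kappa n_{\rm cdf}+2\ell$ with probability at most $e^{-2\ell}\le\beta/4$. Returning $\bot$ on that event gives errors $(\delta/4,3\beta/4)$. Hence
$$
n_{\rm full}\le60\kappa\,n_{\rm cdf}+2\ell.\tag{10}
$$

If $n_{\rm full}=0$, there is nothing to prove. Otherwise no constant rule works, so the safe candidate of some model in $\mathcal G_1$ is unsafe under some model in $\mathcal G$. By (2) and (4), $n_{\rm cdf}\ge n_{\rm full}\ge\ell/(32u)$. Since $\kappa\ge3u$, this gives $2\ell\le22\kappa\,n_{\rm cdf}$, and the claim follows. ∎

### B.4 Proof of Theorem 2(c)

For the upper bound, use B.2 with $U$ drawn from the model obtained by resetting $g(0)$ to $u$. This changes neither the risks nor the law of $T$.

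For the lower bound, we may again assume $\kappa=3u/p\le1$. Use $Cu\ell/\gamma^2$ full records to compute an estimate $\hat g$ such that $t=\hat g-\bar g\in[0,\gamma/2]$, except with probability $e^{-\ell}/4$. Condition on such a value.

Apply (9) to fresh records, with $\lambda=2/3$ and $g_*=u+\frac23(\hat g-u)$. Then $g'=u+\frac23(g+t-u)$ lies in $\mathcal B$, and its risks satisfy
$$
G'_j-u=\tfrac23(G_j-u+t).
$$
Unsafe candidates remain unsafe, and a margin of $2\gamma$ becomes a margin of at least $\gamma$. A CDF rule for margin $\gamma$, run under $g'$, therefore has errors $(\delta,\beta)$ for the problem with margin $2\gamma$ under $g$.

Transfer this rule as in (10). Including the first stage, the errors are at most $(\delta/2,\beta)$. Thus
$$
n^1_{\rm full}(2\gamma)\le180\,\frac up\,n^1_{\rm cdf}(\gamma)+\frac{Cu\ell}{\gamma^2}.\qquad∎
$$

### B.5 Proof of Corollary 1

In the rare-action family, every target action has tail probability $u+\gamma$ under $P_0$. The model $P_j$ lowers that of action $j$ to $u-\gamma$. Validity is required on $P_0,\dots,P_K$ and power on $P_1,\dots,P_K$. The upper bounds follow from Theorem 1(a), inequality (1) and $b\le3a$.

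For the lower bounds, discard $P_0$. Under $P_1$, some $j\ne1$ is returned with probability at most $e^{-\ell}/(K-1)$. By (2), one full record has $\mathrm{KL}(P_j\|P_1)\le64\gamma^2/(Wu)$. Hence (3) gives
$$
n_{\rm full}\ge\frac{Wu\,(\ell+\log(K-1))}{256\gamma^2}
$$
already for the smaller problem. On that problem $\bar g$ is constant, so Theorem 2(b) gives the CDF bound. ∎

## C Scope limits

### C.1 Proof of Proposition 1

**Construction.** Put $D=L^7$ and $N=\sum_{k=1}^LD^k$. Candidates are sequences $y=(y_1,\dots,y_L)$ with $y_k\in\{\pm1\}^{D^k}$. Thus $K=2^N$ and $\log\log K\asymp L\log L$. Let $V_k$ be the set of prefixes $y_{<k}$.

There is one context. An action is a triple $(k,x,\omega)$, with $k\le L$, $x\le D^k$ and $\omega\in\{\pm1\}^{V_k}$. The logger draws $(k,x)$ uniformly from the $N$ possibilities, and then draws $\omega$ uniformly. Define
$$
\phi_y(k,x,\omega)=y_k(x)\,\omega(y_{<k}),\qquad w_y=\frac{N}{LD^k}(1+\phi_y).
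$$
These weights are nonnegative, have mean one, and are bounded by $W=2N/(LD)$.

**The complexity is large.** The functions $e_{k,x,z}=\sqrt N\,\mathbb 1_{(k,x)}\,\omega(z)$, for $z\in V_k$, are orthonormal in $H$. Choose $y$ level by level, with $y_k(x)=\operatorname{sgn}\langle e_{k,x,y_{<k}},\xi\rangle$. Then $\mathbb E[\xi\mid y]=\sqrt{2N/\pi}\,\phi_y$.

We have $|\phi_y|=1$ and $\langle\bar w_y,\phi_y\rangle=1$. Any approximation at resolution $1/2$ therefore has $\langle v_y,\phi_y\rangle\ge1/2$. Its Gaussian width is at least $\frac12\sqrt{2N/\pi}$, so
$$
\mathcal C(1/2)\ge N/(2\pi).
$$

**Few prefixes matter.** Put $h=1-2g$. Then $|h|\le1/2$, and margin $2/L$ means $\langle w_y,h\rangle\ge4/L$. For $z\in V_k$, define
$$
\theta_z(x)=\mathbb E[h\,\omega(z)\mid k,x],\qquad\mathcal E_z=D^{-k}\sum_x\theta_z(x)^2.
$$
Bessel's inequality gives $\sum_{z\in V_k}\mathcal E_z\le1/4$. Up to a constant independent of $y$, the score $\langle w_y,h\rangle$ equals
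$$
\sum_{k=1}^L\frac1{LD^k}\sum_xy_k(x)\,\theta_{y_{<k}}(x).\tag{11}
$$
The $k$th term has absolute value at most $\sqrt{\mathcal E_{y_{<k}}}/L$.

**Finding them.** Draw $\lceil N/L\rceil$ records. For large $L$, each pair $(k,x)$ occurs at least twice with probability at least $1/(4L^2)$. These events are negatively correlated. By Chebyshev's inequality, with probability $1-o(1)$ every level $k\ge2$ has at least $M_k=512L^4D^{k-1}$ repeated pairs. Choose $M_k$ of them uniformly. By symmetry, their positions form a uniform subset of $\{1,\dots,D^k\}$.

At each chosen position $x$, multiply the values of $(1-2Z)\omega(z)$ from its first two records. Given the positions, these products are independent signs with means $\theta_z(x)^2$. Apply Hoeffding's inequality to the signs, and its version without replacement to the positions. The average product is then within $1/(4L^2)$ of $\mathcal E_z$, except with probability $4e^{-4D^{k-1}}$. Since $|V_k|\le e^{2D^{k-1}}$, all estimates are accurate with probability $1-o(1)$.

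Keep the empty prefix and every prefix with estimate at least $1/(2L^2)$. On the good event, at most $L^3$ prefixes are kept, and every discarded prefix has $\mathcal E_z\le1/L^2$. Extend each kept prefix by independent uniform signs to form a shortlist. Return $\bot$ if there are too few repeated pairs or too many kept prefixes.

**Certifying.** Suppose $\langle w_{y^*},h\rangle\ge4/L$, and let $y^*_{<k}$ be the longest kept prefix of $y^*$. For $y^*$, the terms of (11) from level $k$ onward total at most $1/(2L)+L\cdot L^{-2}\le2/L$.

For the random extension of that prefix, the same terms are martingale differences whose sum has variance at most $1/(L^2D)$. The sum is therefore at least $-1/L$ with probability $1-o(1)$. On this event the shortlist contains a candidate with score at least $1/L$.

Apply Theorem 1(a) to the shortlist on fresh records, with errors $(1/4,1/8)$. By (1), this takes at most $CWL^2\log L=o(N/L)$ records, and validity holds whatever the shortlist is. Hence
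$$
n_{\rm full}(2/L)\le\frac{2N}L\le\frac{4\pi}L\,\mathcal C(1/2).
$$

Finally, $L\asymp\log\log K/\log\log\log K$. If Theorem 1(b) held with some $\Lambda=o(L)$, it would apply at $\eta=1/2$ and give $n_{\rm full}(2/L)/\mathcal C(1/2)\to\infty$. This contradicts the last display. ∎

### C.2 Proof of Proposition 2

Take $k$ equally likely contexts and two uniformly logged actions $A=\pm1$. The candidates are all routers $f\in\{\pm1\}^k$, so $\rho=0$ and $S$ determines $(X,A)$. Let $\mathcal G=\mathcal G_1$ consist of the models
$$
g_\omega(x,A)=u\,(1+u/64-\omega_xA/4),\qquad\omega\in\{\pm1\}^k.
$$
Then $\bar g$ is constant. Router $f$ is safe exactly when its correlation $k^{-1}\sum_xf_x\omega_x$ is at least $u/16$. Fix $u$ and let $k\to\infty$.

**CDF data.** Take $4k$ records. Let $f_x$ be the action of the first in-budget record at $x$, or a fair sign if there is none. Such a record exists with probability at least $1-1/e$, and its action satisfies $\mathbb E[A\omega_x]\ge u/4$. The expected correlation therefore exceeds $u/8$.

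Changing one record or one fair sign changes at most two coordinates of $f$. By the bounded-differences inequality, $f$ is safe with probability tending to one. Thus $n_{\rm cdf}\le4k$ for large $k$.

**Full logs.** Draw $\omega$ uniformly, and suppose $n\le k/64$. Given the log, the signs $\omega_x$ are independent. The two possible laws of one record at $x$ have total variation distance $u/2$, so
$$
\mathbb E\big|\mathbb E[\omega_x\mid\text{log}]\big|\le\frac{nu}{2k}\le\frac u{128}.
$$
By Markov's inequality, with probability at least $3/4$ every router has posterior mean correlation at most $u/32$. Hoeffding's inequality then bounds the probability of a safe output by $1/4+o(1)$. Hence $n_{\rm full}>k/64$ for large $k$, and $0<n_{\rm cdf}\le256\,n_{\rm full}$. ∎
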